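# Generic existence of bounded optimal states for the three-dimensional Gelfand equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking problems for the multistate equation $-\Delta y=e^y+u$ in a bounded $C^2$ domain of $\mathbb R^3$, with a bounded convex constraint on the values of the state on a compact set. The control has a positive quadratic cost, and either the domain is star-shaped or the cost contains the Dirichlet integral. A bounded optimal state need not exist. We prove that, when the control is unconstrained, one exists for every target in an open dense subset of $L^2$. With control constraints this conclusion can fail.

**Key words.** Optimal control, multistate systems, exponential nonlinearity, state constraints, relaxation, singular states, generic existence.

**AMS subject classification.** 49J20, 49K20, 49J45, 35J61, 35B44.

## 1. Introduction

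We consider the optimal control of $-\Delta y=e^y+u$, the stationary model of thermal ignition, in dimension three. A control may have no state or infinitely many, and the states of a single control may be unbounded in the maximum norm. We ask whether there is nevertheless a bounded optimal state, since this is what the known optimality systems require.

The control of multistate systems goes back to Lions [15]. Bonnans and Casas [2] included state constraints. Their optimality system holds at every bounded optimal state and for every $C^1$ nonlinearity. Their existence theorem, however, needs the nonmonotone part of the nonlinearity to grow at most like $|y|^{\sigma/2}$ for an $L^\sigma$ cost. Vexler [17] assumes instead a one-sided bound on its derivative. Both hypotheses exclude our equation. Casas, Kavian and Puel [4] treated the exponential. They obtained an optimal pair in a class of weak solutions, and an optimality system under an additional regularity assumption on this pair.

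For the equation without control, Da Lio [7] found a monotonicity formula and proved partial regularity of stationary solutions. Compactness and small-energy regularity were developed by Da Lio and Hyder [8] and by Fu, Wang, Wang and Wu [9]. Isolated singularities with $e^y\le C|x|^{-2}$ were described by Bidaut-Véron and Véron [1]. None of these results decides whether an optimal state is singular.

We prove that it is not, except for a closed nowhere dense set of targets. We assume for this that the control is unconstrained and has a positive cost, and that the domain is star-shaped or the cost contains the Dirichlet integral. No a priori bound can give this result, because exceptional targets exist.

The reason is that regular states approach a singular one along a spiral, which is classical for radial solutions [12]. A singularity can therefore be removed in opposite first-order directions. This imposes two additional conditions on the adjoint state at each singular point, and a small change of the target destroys them. Perturbing singularities away is a familiar idea for minimal hypersurfaces [11]. There it relies on the maximum principle, which is not available here.

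Section 2 states the existence results. Section 3 identifies the limits of bounded states, and Section 4 gives the optimality system at a singular state. The main theorem is proved in Section 5, and Section 6 contains examples.

## 2. Formulation of the control problem

Let $\Omega\subset\mathbb R^3$ be a bounded domain with $C^2$ boundary $\Gamma$ and outer normal $\nu$, and let $d(x)=\operatorname{dist}(x,\Gamma)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$. The state equation is

$$-\Delta y=e^y+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}$$

Its bounded solutions with $u\in L^2(\Omega)$ are the elements of $Y=H^2(\Omega)\cap H^1_0(\Omega)$. The control associated with $y$ is $u_y=-\Delta y-e^y$. For $y_d\in L^2(\Omega)$ and $\kappa\ge0$ we set

$$J(y)=\tfrac12\|y-y_d\|^2+\tfrac\kappa2\|\nabla y\|^2+\tfrac N2\|u_y\|^2 .$$

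Let $K\subset L^2(\Omega)$ be closed and convex. Let $F\subset\bar\Omega$ be compact, possibly empty, and let $\mathcal B\subset C(F)$ be bounded, closed and convex. The problem is

$$\text{(P)}\qquad \min J(y)\quad\text{s.t. } y\in Y,\ u_y\in K,\ y|_F\in\mathcal B .$$

Our standing hypothesis is

$$N>0,\quad \text{(P) is feasible},\quad\text{and either }\kappa>0\text{ or }\Omega\text{ is star-shaped}. \tag{2.2}$$

**Theorem 1:** *Assume (2.2) and $K=L^2(\Omega)$. There is an open dense set $\mathcal O\subset L^2(\Omega)$ such that, for every $y_d\in\mathcal O$, problem (P) has a solution, and every minimizing sequence has a subsequence converging in $Y$ to a solution.*

**Remark 1:** In general $\mathcal O\ne L^2(\Omega)$, and the theorem is false for arbitrary $K$. See Section 6. □

The proof uses a larger class of states. The function $U(x)=\log(2/|x|^2)$ solves $-\Delta U=e^U$. Let $\hat Y$ be the set of $y\in H^1_0(\Omega)$ for which there is a finite set $S(y)\subset\Omega$ with the following properties. Outside every neighbourhood of $S(y)$, $y$ is of class $H^2$. Near each $a\in S(y)$,

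$$y=U(\cdot-a)+v_a,\qquad v_a\in H^2,\quad v_a(a)=0 .$$

If $v\in H^2(B_1)$ and $v(0)=0$, Morrey's inequality and two applications of Hardy's inequality give

$$|v(x)|\le C|x|^{1/2}\|v\|_{H^2},\qquad \big\||x|^{-2}v\big\|_{L^2(B_1)}\le C\|v\|_{H^2}. \tag{2.3}$$

Hence $u_y\in L^2(\Omega)$ for all $y\in\hat Y$. The relaxed problem is

$$(\hat{\rm P})\qquad \min J(y)\quad\text{s.t. } y\in \hat Y,\ u_y\in K,\ S(y)\cap F=\emptyset,\ y|_F\in\mathcal B .$$

We denote its value by $V(y_d)$. The function $V$ is continuous, since $\sqrt{2V}$ is 1-Lipschitz.

**Theorem 2:** *Assume (2.2).*

*(i) Problem $(\hat{\rm P})$ has a solution for every $y_d$. If $K=L^2(\Omega)$, then $V(y_d)=\inf{\rm (P)}$.*

*(ii) Let $y_d^k\to y_d$ in $L^2(\Omega)$. Let $y_k$ be feasible for $(\hat{\rm P})$, with cost $V(y_d^k)+o(1)$ for the target $y^k_d$. Then a subsequence converges in $H^1_0(\Omega)$ to a solution $y$ for the target $y_d$, and $u_{y_k}\to u_y$ in $L^2(\Omega)$.*

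Theorem 2 is proved at the end of the next section.

## 3. Limits of states

The interior analysis below follows the blow-up method used in [7]–[9] for $u=0$. We need it with $L^2$ controls and up to the boundary, so we give full proofs.

**Theorem 3:** *Let $y_k\in\hat Y$, with $\|\nabla y_k\|+\|u_{y_k}\|$ bounded. There are a subsequence and $y\in\hat Y$ such that:*

*(i) $y_k\to y$ in $H^1_0(\Omega)$ and uniformly on compact subsets of $\bar\Omega\setminus S(y)$, and $u_{y_k}\rightharpoonup u_y$ in $L^2(\Omega)$;*

*(ii) for large $k$, $S(y_k)$ has at most one point near each point of $S(y)$, and no other points;*

*(iii) if $a_k\in S(y_k)$ and $a_k\to a$, then $y_k(a_k+\cdot)-y(a+\cdot)\to0$ uniformly near the origin.*

Several lemmas precede the proof. Set

$$L_0=-\Delta-2|x|^{-2},\qquad \omega=\sqrt7/2,\qquad |z|_\gamma=\big\||x|^{-\gamma-3/2}z\big\|_{L^2(\mathbb R^3)} .$$

The first lemma is a special case of Kondrat'ev's theory [13].

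**Lemma 1:** *Let $\gamma_0\le\gamma$ both lie in $(-2,-1)$ or both in $(0,3/2)$. If $z$ has bounded support, $|z|_{\gamma_0}<\infty$ and $L_0z=f$ in $\mathbb R^3\setminus\{0\}$, then $|z|_\gamma\le C_\gamma|f|_{\gamma-2}$.*

**Proof:** With $t=\log|x|$, $|z|_\gamma$ is the norm of $e^{-\gamma t}z$ in $L^2(\mathbb R\times S^2)$. On spherical harmonics of degree $\ell$ we have $-|x|^2L_0=\pi_\ell(\partial_t)$, where $\pi_\ell(s)=s^2+s+2-\ell(\ell+1)$. The roots of $\pi_\ell$ are

$$-\tfrac12\pm i\omega\ \ (\ell=0),\qquad 0,\,-1\ \ (\ell=1),\qquad \text{real and outside }[-\tfrac52,\tfrac32]\ \ (\ell\ge2). \tag{3.1}$$

Thus $|\pi_\ell|$ is bounded below on the strip $\gamma_0\le\operatorname{Re}s\le\gamma$, uniformly in $\ell$. Take the Laplace transform in $t$, move the line of inversion across the strip, and apply Plancherel's theorem. □

Let $W$ be the regular radial solution of $-\Delta W=e^W$ with $W(0)=0$, and write $W-U=\Theta(\log|x|)$. Then $\Theta''+\Theta'+2(e^\Theta-1)=0$. As $t\to-\infty$ we have $\Theta=2t+O(1)$ and $\Theta'\to2$. The function $\frac12\Theta'^2+2(e^\Theta-1-\Theta)$ decreases, so the orbit tends to the origin, which is a focus (see [12]). Hence

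$$\Theta(t)=\operatorname{Re}\big(c_0e^{(-1/2+i\omega)t}\big)+O(e^{-t})\quad\text{as } t\to+\infty,\qquad c_0\ne0, \tag{3.2}$$

and this expansion may be differentiated.

Given $y\in\hat Y$ and $a\in S(y)$, let $\chi_a$ be a smooth cut-off function, equal to 1 near $a$ and supported in a small ball around $a$. With $r=|x-a|$, put

$$\Theta_\varepsilon=\Theta(\log(r/\varepsilon)),\qquad y_\varepsilon=y+\chi_a\Theta_\varepsilon,\qquad G=2r^{-2}(e^{v_a}-1).$$

**Lemma 2:** *We have $y_\varepsilon\in\hat Y$ and $S(y_\varepsilon)=S(y)\setminus\{a\}$. As $\varepsilon\to0$, $\|y_\varepsilon-y\|^2_{H^1}\le C\varepsilon|\log\varepsilon|$ and $u_{y_\varepsilon}\to u_y$ in $L^2(\Omega)$.*

**Proof:** Near $a$, $y_\varepsilon=W((x-a)/\varepsilon)-2\log\varepsilon+v_a$, which is in $H^2$. The $H^1$ bound follows from the behaviour of $\Theta$ at $\pm\infty$. On the ball where $\chi_a=1$,

$$u_{y_\varepsilon}-u_y=-G\,(e^{\Theta_\varepsilon}-1). \tag{3.3}$$

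Here $G\in L^2$ by (2.3) and $\Theta$ is bounded above, so dominated convergence applies. Elsewhere $\Theta_\varepsilon\to0$ in $C^2$. □

Fix $M$ and let $\mathcal A=\{y\in Y:\|\nabla y\|\le M,\ \|u_y\|\le M\}$. In Lemmas 3 to 5, constants depend only on $M$ and $\Omega$.

The rescaled function $y^{a,r}(x)=y(a+rx)+2\log r$ solves the same equation, with a control of $L^2$ norm at most $Mr^{1/2}$. For $r\le d(a)$ and $z=y^{a,r}$, define the following functions of $(a,r)$:

$$m=\frac1{4\pi}\int_{B_1}e^z,\qquad D=\frac1{4\pi}\int_{B_1}|\nabla z|^2,\qquad h=\frac1{4\pi}\int_{\partial B_1}z,$$

$$\Pi=\frac1{4\pi}\int_{B_1}(x\cdot\nabla z+2)^2,\qquad Q=\frac1{4\pi}\int_{\partial B_1}(x\cdot\nabla z+2)^2,$$

$$E=\tfrac12D-m+2h-\tfrac16\Pi+M^2r .$$

Since $\Pi\le2D+8/3$,

$$\tfrac16D-m+2h-1\le E\le\tfrac12D+2h+M^2r. \tag{3.4}$$

The next lemma adapts the monotonicity formula of [7]. Primes denote derivatives in $r$.

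**Lemma 3:** *For $y\in\mathcal A$ we have $rE'\ge\frac56Q$, $|rh'|\le Q^{1/2}$ and $|m-2|\le Q^{1/2}+Mr^{1/2}$.*

**Proof:** Take $a=0$, $u=u_y$ and $q=x\cdot\nabla y+2$. The mean of $q$ on $\partial B_r$ equals

$$rh'=2-m-\frac1{4\pi r}\int_{B_r}u .$$

This gives the last two inequalities. Multiplying (2.1) by $x\cdot\nabla y$ yields Pohozaev's identity

$$r\big(\tfrac12D-m\big)'=\frac1{4\pi}\int_{\partial B_r}(\partial_ry)^2-2m+\frac1{4\pi r}\int_{B_r}u\,x\cdot\nabla y . \tag{3.5}$$

Therefore

$$r\big(\tfrac12D-m+2h\big)'=Q+\frac1{4\pi r}\int_{B_r}uq\ \ge\ Q-\tfrac12\Pi-M^2r .$$

We conclude with $r\Pi'=Q-3\Pi$. □

For $y\in\mathcal A$ put $\delta=e^{-y/2}$. We call $a$ a *peak* if $2\delta(a)<d(a)$ and $\delta\ge\delta(a)/2$ in $B_{2\delta(a)}(a)$. The doubling argument of [16] gives:

$$\text{if }4\delta(x)<d(x),\text{ there is a peak }a\text{ with }|a-x|<4\delta(x)\text{ and }\delta(a)\le\delta(x). \tag{3.6}$$

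Indeed, if $x$ is not a peak, replace it by a point of $B_{2\delta(x)}(x)$ where $\delta<\delta(x)/2$, and repeat. The process stops because $y$ is bounded.

At a peak, $z=y^{a,\delta(a)}$ satisfies $z(0)=0$, $z\le\log4$ in $B_2$, and $\|\Delta z\|_{L^2(B_2)}\le C$. Subtracting a Newtonian potential and using Harnack's inequality, we get $\|z\|_{H^2(B_1)}\le C$. Hence

$$m(a,\delta(a))\ge c>0,\qquad E(a,r)\ge-C\quad\text{for }\delta(a)\le r\le d(a). \tag{3.7}$$

**Lemma 4:** *There is $d_0>0$ such that no $y\in\mathcal A$ has a peak in $\{d\le d_0\}$, and $\mathcal A$ is bounded in $H^2$ and in $L^\infty$ on $\{d<d_0\}$.*

**Proof:** Since $\int ye^y=\|\nabla y\|^2-(u_y,y)$, we have $\int e^y\le C$. Multiply (2.1) by $\tilde\nu\cdot\nabla y$, where $\tilde\nu$ is a $C^1$ extension of $\nu$. This gives $\|\partial_\nu y\|_{L^2(\Gamma)}\le C$. Let $w\in Y$ solve $-\Delta w=e^y$. Then $y-w$ is bounded in $Y$, so $\|\partial_\nu w\|_{L^2(\Gamma)}\le C$.

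Place the origin on $\Gamma$, and define $m(r)$ and $D(r)$ by integrating over $\Omega\cap B_r$, for $r$ below a small fixed $r_0$. Let $\varphi$ be harmonic in $\Omega$, with regular boundary values lying between the characteristic functions of $B_{2r}$ and $B_{3r}$. The standard lower bound for harmonic measure gives $\varphi\ge c$ in $\Omega\cap B_r$. By Green's formula,

$$m(r)\le \frac Cr\int_\Omega e^y\varphi\le\frac Cr\int_{\Gamma\cap B_{3r}}|\partial_\nu w| .$$

The Cauchy–Schwarz inequality yields $m(r)\le C$ and

$$\int_r^{r_0}m(s)\frac{ds}s\le C\int_\Gamma\frac{|\partial_\nu w|}{r+|x|}\le C|\log r|^{1/2}.$$

On $\Omega\cap B_r$, identity (3.5) has the additional term

$$\frac1{4\pi r}\int_{\Gamma\cap B_r}(x\cdot\nu)\big(\tfrac12(\partial_\nu y)^2+1\big).$$

This term is $O(r)$, because $|x\cdot\nu|\le C|x|^2$ on $\Gamma$. Integrating the identity, we get

$$D(r)\le C|\log r|^{1/2}+C\int_r^{r_0}(sD(s))^{1/2}\frac{ds}s .$$

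Since $sD(s)\le C$, this first gives $D(r)\le C|\log r|$. Reinserting that bound gives $D(r)\le C|\log r|^{1/2}$.

Now let $a\in\Omega$ with $d=d(a)$ small. We have $D(a,d)\le C|\log d|^{1/2}$. By the Poincaré and trace inequalities, the means of $|y|$ on $B_d(a)$ and on $\partial B_d(a)$ are at most $C|\log d|^{1/4}$. By (3.4),

$$E(a,d)\le C|\log d|^{1/2}+4\log d .$$

So (3.7) excludes peaks near $\Gamma$.

By (3.6), $e^y\le16/d^2$ in a smaller neighbourhood of $\Gamma$. Thus $y(x)$ exceeds its mean on $B_{d(x)/2}(x)$ by at most $C$, and $y\le C|\log d|^{1/4}$ near $\Gamma$. It follows that $e^y$ is bounded in $L^2$ near $\Gamma$. Local elliptic regularity finishes the proof. □

**Lemma 5:** *There are $r_*>0$ and $p>1$ with the following property. If $y\in\mathcal A$, $r\le r_*$ and $\sup_{B_r(x)\cap\Omega}y>-2\log r$, then $B_r(x)\subset\Omega$ and*

$$\|y^{x,r}\|_{H^1(B_1)}+\|\exp y^{x,r}\|_{L^p(B_1)}\le C. \tag{3.8}$$

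**Proof:** By Lemma 4 and (3.6), if $r_*$ is small, there is a peak $a\in B_{5r}(x)$ with $\delta(a)\le r$. As $B_r(x)\subset B_{6r}(a)$, it suffices to prove (3.8) at a peak $a$, for $\delta(a)\le r\le d_0/100$.

*Step 1: bounds at a peak.* We have $E(a,d_0)\le C$. Lemma 3 and (3.7) give

$$\int_{\delta(a)}^{d_0}\big(Q+(m-2)^2\big)\frac{dr}r\le C .$$

The function $rm$ is nondecreasing, so integration over $[r,2r]$ bounds $m(a,r)$ from above. Also, for a fixed large $T$, every interval $[r/T,r]\subset[\delta(a),d_0]$ contains a point where $m\ge1$. Together with (3.7), this bounds $m$ from below. Using (3.4), we obtain for $r,s\in[\delta(a),d_0/2]$

$$c\le m\le C,\quad h\le C,\quad D\le C(1+|h|),\quad |h(a,r)-h(a,s)|\le C|\log(r/s)|^{1/2}. \tag{3.9}$$

In particular, for $\delta(a)\le r\le d_0/100$,

$$\|y^{a,r}-h(a,r)\|^2_{H^1(B_{50})}\le C(1+|h(a,r)|). \tag{3.10}$$

For $z=y^{a,r}$ and $k\in\mathbb R$, testing the equation with $(z-k)_+$ times a cut-off function gives

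$$\int_{B_6}(z-k)_+e^z\le C\big(1+\|z-k\|^2_{H^1(B_7)}\big). \tag{3.11}$$

*Step 2: a covering.* Rescale so that $a=0$ and $r=1$. Let $j\ge0$ be an integer, $\rho=e^{-j}$ and $R\le10$. Choose a maximal family of disjoint balls $B_\rho(b_i)$ centred at peaks $b_i\in B_{R+4\rho}$ with $\delta(b_i)\le\rho$. By (3.6), the balls $B_{6\rho}(b_i)$ cover $B_R\cap\{y\ge2j\}$. By (3.9), $\int_{B_\rho(b_i)}e^y\ge c\rho$, so there are at most $C/\rho$ of them.

*Step 3: $h$ is bounded below.* Suppose that $H=-h(0,1)$ is large. By (3.10) and (3.9),

$$|h(b_i,\rho)+H|\le C(H^{1/2}+j^{1/2}).$$

This is at most $H/2$ for $j\le j_0=\lfloor c_1H^2\rfloor$, where $c_1>0$ is a small constant. For these $j$, (3.10) and the embedding $H^1\subset L^6$ give

$$|B_{6\rho}(b_i)\cap\{y\ge2j\}|\le C\rho^3H^{-3}.$$

Hence the integral of $e^y$ over $B_1\cap\{2j\le y<2j+2\}$ is at most $CH^{-3}$. Summing over $j$, its integral over $B_1\cap\{0\le y<2j_0\}$ is at most $C/H$.

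By (3.10), $|B_1\cap\{y>-H/2\}|\le CH^{-3}$. So the integral over $B_1\cap\{y<0\}$ is at most $C(e^{-H/2}+H^{-3})$. By (3.11) with $k=-H$, the integral over $B_1\cap\{y\ge2j_0\}$ is at most $CH/j_0$.

Altogether $c\le m(0,1)\le C/H$, so $H\le C$. With (3.10), this proves the $H^1$ bound at every peak.

*Step 4: higher integrability.* Let $\mu(R,j)$ be the integral of $e^y$ over $B_R\cap\{y\ge2j\}$. For a large integer $s$, (3.11) with $k=0$ and (3.9) give

$$\int_{B_{6\rho}(b_i)\cap\{y\ge2j+2s\}}e^y\le\frac{C\rho}s,\qquad \int_{B_\rho(b_i)\cap\{y\ge2j-2s\}}e^y\ge c\rho .$$

We can therefore fix $s$ so that $\mu(R,j+s)\le\frac12\mu(R+5e^{-j},j-s)$. Iterating with $j=s,3s,5s,\dots$, we find $\mu(1,2ns)\le2^{-n}\mu(6,0)\le C2^{-n}$. This gives the $L^p$ bound for some $p>1$. □

We draw two consequences. Consider solutions $z_k$ that are locally bounded in $H^1$, with $e^{z_k}$ locally bounded in $L^p$ and controls bounded in $L^2$. They are locally bounded below, being superharmonic up to bounded terms. So a subsequence converges to some $z$ in every $L^s_{\rm loc}$, $s<\infty$, and $e^{z_k}\to e^z$ in $L^1_{\rm loc}$. Testing with $z_k-z$ times a cut-off function gives strong convergence in $H^1_{\rm loc}$.

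By Lemmas 4 and 5, the closure $\bar{\mathcal A}$ of $\mathcal A$ in $H^1_0(\Omega)$ is therefore compact. Its elements inherit equation (2.1), the integrated form of $rE'\ge\frac56Q$, the bounds of Lemma 4, and Lemma 5 with the essential supremum. Their rescalings $z$, with control $f$, also inherit the identity

$$T(z):=\int(\nabla z\cdot\nabla\eta)\nabla z-\big(\tfrac12|\nabla z|^2-e^z\big)\nabla\eta=\int f\eta\nabla z, \tag{3.12}$$

which comes from multiplying the equation by $\eta\nabla z$. Here $\eta\in C_c^\infty(B_1)$ is a fixed radial function equal to 1 near $0$.

For $y\in\bar{\mathcal A}$, let $S(y)$ be the set of points near which $y$ is not essentially bounded. It is a compact subset of $\Omega$. The second consequence is the following.

**(C)** *Let $z_k$ be elements of $\bar{\mathcal A}$, or rescalings of such elements with radii tending to $0$. If $z_k\to z$ in $L^1_{\rm loc}$ and $z$ is bounded near $x$, then $z_k\to z$ uniformly near $x$.*

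Indeed, for small $\rho$ the mean of $z+2\log\rho$ on $B_\rho(x)$ is too negative for (3.8) to hold. Hence $z_k\le-2\log\rho$ on this ball for large $k$, and $z_k$ is bounded in $H^2$ near $x$. Near $\Gamma$ one uses Lemma 4.

**Lemma 6:** *Let $y_k\to y$ in $\bar{\mathcal A}$, $a_k\in S(y_k)$, $a_k\to a$ and $r_k\to0$. Then $a\in S(y)$, and $y_k^{a_k,r_k}\to U$ in $H^1_{\rm loc}(\mathbb R^3)$ and locally uniformly in $\mathbb R^3\setminus\{0\}$.*

**Proof:** The first claim follows from (C). Apply Lemma 5 at the radii $Rr_k$, for every $R$. A subsequence of $y_k^{a_k,r_k}$ then converges in $H^1_{\rm loc}$ to a solution of $-\Delta z=e^z$ with $T(z)=0$. By (C), it suffices to show that $z=U$.

Write $E_k$ for the function $E$ of $y_k$, and assume for the moment that

$$E_k(a_k,Rr_k)-E_k(a_k,r_k/R)\to0\quad\text{for every }R>1. \tag{3.13}$$

Lemma 3 gives $x\cdot\nabla z+2=0$. Thus $z=U+\psi(\theta)$ with $\theta=x/|x|$, where $\psi\in H^1(S^2)$ solves $-\Delta_{S^2}\psi=2(e^\psi-1)$. By Trudinger's inequality $\psi$ is smooth.

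After stereographic projection, the classification of finite mass solutions of Liouville's equation in the plane [5] gives

$$\psi=-2\log\big(\sqrt{1+|\xi|^2}+\xi\cdot\theta\big)\quad\text{for some }\xi\in\mathbb R^3 .$$

We remove $\xi$ by a balancing argument, as is done for harmonic maps in [3]. For every smooth $\psi(\theta)$, the formula $\int_{S^2}\nabla\psi=2\int_{S^2}\psi\,\theta$ gives

$$T(U+\psi)=\int_{S^2}\big(4\psi+\tfrac12|\nabla\psi|^2-2e^\psi\big)\theta . \tag{3.14}$$

For our solution, the equation gives $\int e^\psi\theta=\int\psi\,\theta$. Hence

$$0=\xi\cdot T(z)=\int_{S^2}\big(2\psi+\tfrac12|\nabla\psi|^2\big)\,\xi\cdot\theta .$$

Where $\xi\cdot\theta>0$, the bracket is strictly smaller at $\theta$ than at $-\theta$. So $\xi=0$ and $z=U$.

If $y_k=y$ and $a_k=a$, then (3.13) holds because $E(a,\cdot)$ is monotone and bounded. Consequently $E(a,0+)$ has the same value $E_*$ at every singular point of every element of $\bar{\mathcal A}$.

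In the general case, for fixed small $r$ and large $k$,

$$E_*\le E_k(a_k,r_k/R)\le E_k(a_k,Rr_k)\le E_k(a_k,r).$$

The last term tends to $E(a,r)$ as $k\to\infty$. Letting $r\to0$ proves (3.13). □

**Lemma 7:** *$\bar{\mathcal A}\subset\hat Y$.*

**Proof:** Let $y\in\bar{\mathcal A}$. By Lemma 6, $S(y)$ is discrete, hence finite. Suppose $0\in S(y)$, and put $v=y-U$ and $A(r)=\sup_{0<|x|\le r}|v|$. Lemma 6 also gives $A(r)\to0$.

Let $w$ solve $L_0w=0$ in $B_1\setminus\{0\}$, with $|w|\le1$ and $T'(U)w=0$. By (3.1), its component of degree 0 vanishes, and its component of degree 1 has the form $\xi\cdot\theta$. The map $T'(U)$ commutes with rotations, so it annihilates all degrees other than 1. By (3.14), $T'(U)(\xi\cdot\theta)=2\int(\xi\cdot\theta)\theta$, whence $\xi=0$. Thus $|w|\le C_1|x|^{3/2}$ in $B_{1/2}$, with an absolute constant $C_1$.

Fix $\lambda\in(0,1/2)$ with $C_1\lambda\le1/4$. We claim that, for some $C$ and all small $r$,

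$$\sup_{|x|=\lambda r}|v|\le\tfrac12\lambda^{1/2}A(r)+Cr^{1/2}. \tag{3.15}$$

Otherwise there are $r_j\to0$ with $r_j^{1/2}=o(A(r_j))$ such that $w_j=v(r_j\cdot)/A(r_j)$ satisfies $\sup_{|x|=\lambda}|w_j|>\frac12\lambda^{1/2}$.

The $w_j$ are bounded in $H^2_{\rm loc}(B_1\setminus\{0\})$. A limit $w$ satisfies $|w|\le1$ and $L_0w=0$. By (3.12) and (3.8), $T(U+A(r_j)w_j)=O(r_j^{1/2})$, so $T'(U)w=0$. Hence $|w|\le\frac14\lambda^{1/2}$ on $|x|=\lambda$, a contradiction.

Applying (3.15) at all smaller radii gives $A(\lambda r)\le\frac12\lambda^{1/2}A(r)+Cr^{1/2}$. By iteration, $A(r)\le Cr^{1/2}$. It follows that, in a punctured ball,

$$L_0v=u_y+2|x|^{-2}(e^v-1-v)=u_y+O(|x|^{-1})\in L^2. \tag{3.16}$$

Apply Lemma 1 to a cut-off of $v$, with $\gamma_0=1/4$ and $\gamma=1/2$. We obtain $|x|^{-2}v\in L^2$. So $\Delta v\in L^2$ in the punctured ball. Since $v$ is bounded, the origin is removable and $v\in H^2$. □

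**Proof of Theorem 3:** By Lemma 2, the $y_k$ belong to $\bar{\mathcal A}$ for $M$ large. Compactness, Lemma 7 and (C) give (i).

Suppose two distinct points $a_k,a_k'$ of $S(y_k)$ had the same limit along a subsequence. This would contradict Lemma 6 with $r_k=|a_k-a_k'|$. Hence (ii) holds.

Lemma 6 also implies

$$\lim_{r\to0}\ \limsup_{k\to\infty}\ \sup_{0<|x|\le r}|y_k(a_k+x)-U(x)|=0 .$$

Together with (i), this proves (iii). □

**Proof of Theorem 2:** Let $y_k$ be as in (ii). The controls are bounded, and so are the norms $\|\nabla y_k\|$ if $\kappa>0$.

If instead $\Omega$ is star-shaped about $0$, we use Pohozaev's identity, as in [4]. For $y\in Y$ it gives

$$\tfrac12\|\nabla y\|^2\le3\int_\Omega e^y-(u_y,x\cdot\nabla y).$$

Since $3e^y\le\frac14ye^y+C$ and $\int ye^y=\|\nabla y\|^2-(u_y,y)$, we get $\|\nabla y\|\le C(1+\|u_y\|)$. Lemma 2 extends this bound to $\hat Y$.

In both cases Theorem 3 provides a limit $y\in\hat Y$ with $u_y\in K$. The $y_k$ are superharmonic up to uniformly bounded terms. So for $a\in F\cap\Omega$, the mean of $y_k$ on $B_r(a)\subset\Omega$ is at most $y_k(a)+C$. This is bounded because $\mathcal B$ is bounded, and therefore $a\notin S(y)$.

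Hence $y_k\to y$ uniformly on $F$, and $y$ is feasible. By lower semicontinuity, $y$ is optimal and $\|u_{y_k}\|\to\|u_y\|$. This proves (ii) and the existence of a solution.

For $K=L^2(\Omega)$, equality of the values follows from Lemma 2, with cut-off functions vanishing on $F$. □

## 4. The optimality system

In Sections 4 and 5 we assume (2.2) and $K=L^2(\Omega)$. Let $\bar y$ solve $(\hat{\rm P})$, with control $\bar u$ and singular set $S$. We choose the $\chi_a$, $a\in S$, with disjoint supports in $\Omega\setminus F$, and set

$$\bar p=-N\bar u,\qquad \mathcal L=-\Delta-e^{\bar y},\qquad g=\bar y-y_d-\kappa\Delta\bar y,$$

$$X=\{z\in Y: z|_S=0\},\qquad Z_a=\chi_a\,|x-a|^{-1/2+i\omega}.$$

Constants may now depend on $\bar y$.

**Theorem 4:** *For every $z\in X$ with $(\bar y+z)|_F\in\mathcal B$,*

$$\int_\Omega(gz-\bar p\,\mathcal Lz)\ge0. \tag{4.1}$$

*In particular $\mathcal L\bar p=g$ in $\Omega\setminus(S\cup F)$. For every $a\in S$ and $\beta\in(1/4,1/2)$,*

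$$|x-a|^{-\beta}\bar p\ \text{ and }\ |x-a|^{-2-\beta}v_a\ \text{ are square integrable near }a, \tag{4.2}$$

$$\int_{\Omega\setminus S}(gZ_a-\bar p\,\mathcal LZ_a)=0. \tag{4.3}$$

*Moreover, the state $\bar y_\varepsilon$ given by Lemma 2 satisfies, for small $\varepsilon$,*

$$0\le J(\bar y_\varepsilon)-J(\bar y)\le C_\beta\,\varepsilon^{2\beta}. \tag{4.4}$$

**Remark 2:** The complex function $Z_a$ does not belong to $H^1$. Equation (4.3) consists of the two additional real conditions mentioned in the introduction. □

**Proof:** By (2.3), $e^{\bar y}z\in L^2$ for $z\in X$. So $J(\bar y+tz)$ is differentiable in $t$, which gives (4.1).

Let $a=0$ and $r=|x|$. In a punctured ball, $L_0\bar p=g+G\bar p$. Here $G=O(r^{-3/2})$, and $g$ is the sum of an $L^2$ function and a term $O(r^{-2})$. Hence $r^{2-\beta}L_0(\chi_a\bar p)\in L^2$. Lemma 1 with $\gamma_0=-3/2$ and $\gamma=\beta-3/2$ gives $r^{-\beta}\bar p\in L^2$.

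By (3.16), we then have $r^{-\beta}L_0(\chi_av_a)\in L^2$. Lemma 1 with $\gamma_0=1/2$ and $\gamma=1/2+\beta$ completes the proof of (4.2). In particular, $r^{-\beta}G\in L^2$ near $0$.

Put $\zeta_\varepsilon=c_0\varepsilon^{1/2-i\omega}$ and $l_\varepsilon=\operatorname{Re}(\zeta_\varepsilon r^{-1/2+i\omega})$. Treating $r\ge\varepsilon$ and $r<\varepsilon$ separately, we get from the behaviour of $\Theta$ that, for all $r>0$ and $\beta\in[1/4,1/2]$,

$$|e^{\Theta_\varepsilon}-1|\le C(\varepsilon/r)^{\beta},\qquad |\Theta_\varepsilon-l_\varepsilon|+|e^{\Theta_\varepsilon}-1-l_\varepsilon|\le C(\varepsilon/r)^{2\beta}. \tag{4.5}$$

With $w=\chi_a\Theta_\varepsilon$ and $f=u_{\bar y_\varepsilon}-\bar u$, we have

$$J(\bar y_\varepsilon)-J(\bar y)=\int(gw-\bar pf)+\tfrac12\|w\|^2+\tfrac\kappa2\|\nabla w\|^2+\tfrac N2\|f\|^2 .$$

On the ball where $\chi_a=1$, $f$ is given by (3.3) and $\mathcal LZ_a=-GZ_a$. Elsewhere $f=\operatorname{Re}(\zeta_\varepsilon\mathcal LZ_a)+O(\varepsilon)$.

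For $\beta<1/2$, the function $r^{-2\beta}(|g|+|\bar pG|+G^2)$ is integrable near $0$. So (4.5) and Lemma 2 give

$$0\le J(\bar y_\varepsilon)-J(\bar y)=\operatorname{Re}(\zeta_\varepsilon\Lambda)+O(\varepsilon^{2\beta}),$$

where $\Lambda$ is the absolutely convergent integral in (4.3).

Now $|\zeta_\varepsilon|=|c_0|\varepsilon^{1/2}$, and $\zeta_\varepsilon$ takes every argument for arbitrarily small $\varepsilon$. Since $2\beta>1/2$, this forces $\Lambda=0$. Estimate (4.4) follows. □

## 5. Existence for generic targets

We first select targets at which the cost grows quadratically. We then show that a perturbation of such a target lowers the number of singular points.

**Lemma 8:** *For a dense set of targets $y_d$, problem $(\hat{\rm P})$ has a unique solution $\bar y$, and there is $c>0$ such that*

$$J(y)-J(\bar y)\ge c\|y-\bar y\|^2 \tag{5.1}$$

*for all feasible $y$ with $\|y-\bar y\|$ small.*

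**Proof:** A continuous function on a Hilbert space has a proximal subgradient at a dense set of points [6, Ch. 1, Theorem 3.1]. Thus, for a dense set of $y_d$, there are $\xi\in L^2(\Omega)$ and $C$ such that, for small $\varphi$,

$$V(y_d+\varphi)\ge V(y_d)+(\xi,\varphi)-C\|\varphi\|^2 .$$

For every feasible $y$ this implies

$$J(y)-V(y_d)\ge(\varphi,\,y-y_d+\xi)-C'\|\varphi\|^2,\qquad C'=C+\tfrac12 .$$

So every solution equals $y_d-\xi$. The choice $\varphi=(y-\bar y)/(2C')$ gives (5.1). □

Fix such a target and suppose that $S\ne\emptyset$. For small $b=(b_a)_{a\in S}$, with $b_a\in\mathbb R^3$, let

$$\Phi_b(x)=x+\sum_{a\in S}\chi_a(x)b_a .$$

This is a diffeomorphism of $\Omega$. It is the identity on $F$ and a translation near each point of $S$. The elements of $\hat Y$ with singular set $\Phi_b(S)$ are exactly the functions

$$y_{b,z}=(\bar y+z)\circ\Phi_b^{-1},\qquad z\in X.$$

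**Lemma 9:** *If $y=y_{b,z}$ is feasible and $\sigma=|b|+\|z\|_\infty$ is small enough, then*

$$|b|+\|z\|_Y+\|y-\bar y\|\le C\tau,\qquad\text{where }\ \tau=(J(y)-J(\bar y))^{1/2}.$$

**Proof:** Apply Lemma 1, with $\gamma_0=\gamma=1/2$, to a cut-off of $z$ supported where $|e^{v_a}-1|$ is small. This gives $\|e^{\bar y}z\|\le C(\|\mathcal Lz\|+\|z\|_{H^1})$. Elliptic regularity and interpolation then yield

$$\|z\|_Y\le C(\|\mathcal Lz\|+\|z\|)\qquad\text{for } z\in X. \tag{5.2}$$

The state $y'=y_{b,0}$ is feasible. The pull-back of $\Delta$ by $\Phi_b$ equals $\Delta$ near $S$, and elsewhere its coefficients differ from those of $\Delta$ by $O(|b|)$. Using (2.3), we have in $L^2(\Omega)$

$$y'=\bar y+O(|b|),\qquad y-y'=z+O(|b|\,\|z\|_Y),$$

$$u_{y'}\circ\Phi_b=\bar u+O(|b|),\qquad (u_y-u_{y'})\circ\Phi_b=\mathcal Lz+O(\sigma\|z\|_Y).$$

Expand the squares in $J(y)-J(y')$, and change variables in the gradient and control terms. This gives

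$$\tau^2\ge J(y)-J(y')\ge\int(gz-\bar p\,\mathcal Lz)+c\|\mathcal Lz\|^2-C\sigma\|z\|_Y-C\sigma^2\|z\|_Y^2 .$$

By (4.1) and (5.2),

$$\|z\|_Y\le C(\tau+\sigma). \tag{5.3}$$

It remains to bound $\sigma$. Fix a small $s>0$. On $B_s(a)$ we have $y'=\bar y(\cdot-b_a)$, and $\nabla U$ dominates $\nabla v_a$ in $L^2(B_s(a))$. So for $|b|$ small, depending on $s$,

$$\|y'-\bar y\|_{L^2(B_s(a))}\ge cs^{1/2}|b_a| .$$

On the other hand, (2.3) gives $\|y-y'\|_{L^2(B_s(a))}\le Cs^2\|z\|_Y$. Therefore

$$|b|\le Cs^{-1/2}\|y-\bar y\|+Cs^{3/2}\|z\|_Y .$$

We also have $\|z\|\le C(\|y-\bar y\|+|b|)$, and $\|z\|_\infty\le\alpha\|z\|_Y+C_\alpha\|z\|$ for every $\alpha>0$. Choosing first $\alpha$ and then $s$, we obtain

$$\sigma\le2\alpha\|z\|_Y+C'_\alpha\|y-\bar y\| .$$

Finally, $\|y-\bar y\|\le C\sigma$ is small, so (5.1) gives $\|y-\bar y\|\le C\tau$. For $\alpha$ small, (5.3) yields the result. □

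Take a point $a$ of $S$ as the origin. Choose a real radial function $\varphi\in C_c^\infty(B_2\setminus\bar B_1)$ with

$$I=\int\varphi\,|x|^{-1/2+i\omega}\ne0,$$

and put $\varphi_\rho=\rho^{1/2}\varphi(\cdot/\rho)$. Then $\|\varphi_\rho\|=C\rho^2$.

**Lemma 10:** *For small $\rho>0$, every solution of $(\hat{\rm P})$ with target $y_d+\varphi_\rho$ has fewer singular points than $\bar y$.*

**Proof:** Up to a constant, the new cost is

$$J_\rho(y)=J(y)-J(\bar y)-(\varphi_\rho,y-\bar y).$$

We compare the gain from removing the singularity at $0$ with the gain available when all singularities are kept. Fix $\beta=0.48$.

*Removing the singularity.* Choose $\varepsilon\in[\rho^7,e^{2\pi/\omega}\rho^7]$ such that $\zeta_\varepsilon\rho^{i\omega}I$ is real and positive. By (4.5) with exponent $1/2$,

$$(\varphi_\rho,\bar y_\varepsilon-\bar y)=\operatorname{Re}(\zeta_\varepsilon\rho^{3+i\omega}I)+O(\varepsilon\rho^{5/2})\ge c\rho^{13/2}.$$

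By (4.4), $J(\bar y_\varepsilon)-J(\bar y)\le C\rho^{14\beta}$, and $14\beta>13/2$. Hence, for small $\rho$,

$$\min J_\rho\le-\tfrac c2\,\rho^{13/2}. \tag{5.4}$$

*Keeping the singularities.* Suppose that, along a sequence $\rho\to0$, there are solutions $y$ with at least as many singular points as $\bar y$. By Theorem 2 and uniqueness, a subsequence converges to $\bar y$. By Theorem 3, $y$ then has exactly one singular point near each point of $S$, and $y=y_{b,z}$ with $|b|+\|z\|_\infty\to0$.

So Lemma 9 applies. From $J_\rho(y)\le0$ we get $\tau^2\le C\rho^2\tau$, and hence $|b|\le C\rho^2$. On the support of $\varphi_\rho$,

$$y-\bar y=[U(\cdot-b_a)-U]+[v_a(\cdot-b_a)-v_a]+z(\cdot-b_a).$$

We estimate the contribution of each term to $(\varphi_\rho,y-\bar y)$.

- Since $\varphi_\rho$ is radial, $\int\varphi_\rho\nabla U=0$. By Taylor's formula, the first term contributes at most $C\rho^{3/2}|b|^2$.
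- By (4.2), the second contributes at most $\|\varphi_\rho(\cdot+b_a)-\varphi_\rho\|\,\|v_a\|_{L^2(B_{3\rho})}\le C\rho^{3+\beta}|b|$.
- By (2.3), the third contributes at most $C\rho^4\|z\|_Y$.

Consequently

$$J_\rho(y)\ge\tau^2-C\rho^{3/2}\tau^2-C\rho^{3+\beta}\tau\ge-C\rho^{6+2\beta}.$$

Since $6+2\beta>13/2$, this contradicts (5.4). □

**Proof of Theorem 1:** Let $n(y_d)$ be the largest number of singular points of a solution of $(\hat{\rm P})$. By Theorems 2 and 3, $n$ is finite and upper semicontinuous. Thus $\mathcal O=\{n=0\}$ is open.

Suppose that a nonempty open set $\mathcal U$ does not meet $\mathcal O$, and let $n_0\ge1$ be the minimum of $n$ on $\mathcal U$. The set $\mathcal U\cap\{n=n_0\}$ is open and nonempty, so it contains a target $y_d$ as in Lemma 8. For small $\rho$, the target $y_d+\varphi_\rho$ lies in $\mathcal U$, and $n(y_d+\varphi_\rho)<n_0$ by Lemma 10. This contradiction shows that $\mathcal O$ is dense.

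For $y_d\in\mathcal O$, the solutions of $(\hat{\rm P})$ belong to $Y$ and therefore solve (P). A minimizing sequence for (P) is then also minimizing for $(\hat{\rm P})$. By Theorems 2 and 3, a subsequence converges uniformly on $\bar\Omega$ to a solution, and its controls converge in $L^2(\Omega)$. By (2.1), it converges in $Y$. □

## 6. Applications

The first example applies Theorem 1. The other two show its limits.

**EXAMPLE 1.** Let $x_1,\dots,x_m$ be distinct points of $\Omega$, and impose $y(x_i)=a_i$ for $1\le i\le m$. These are the constraints of problem (P1) in [2]. Take $K=L^2(\Omega)$ and $N>0$, and assume that $\kappa>0$ or that $\Omega$ is star-shaped.

**Theorem 5:** *For an open dense set of targets, this problem has a solution $\bar y\in Y$. Its control is $\bar u=-\bar p/N$, where, for some $\bar\lambda\in\mathbb R^m$ and in the sense of transposition,*

$$-\Delta\bar p-e^{\bar y}\bar p=\bar y-y_d-\kappa\Delta\bar y+\sum_{i=1}^m\bar\lambda_i\delta_{x_i}\ \text{ in }\Omega,\qquad \bar p=0\ \text{ on }\Gamma .$$

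**Proof:** The problem is feasible, so Theorem 1 applies. In (4.1) we now have $X=Y$, and the linear form vanishes whenever $z(x_i)=0$ for all $i$. It is therefore a combination of the evaluations at the $x_i$. □

**EXAMPLE 2.** Let $\Omega=B_{\sqrt2}$, $\kappa=0$, $N>0$, $F=\emptyset$ and $K=L^2(\Omega)$.

**Theorem 6:** *For $y_d=U$, problem (P) has no solution.*

**Proof:** We have $U\in\hat Y$ and $J(U)=0$, so $\inf{\rm(P)}=0$ by Theorem 2. But $J(y)=0$ forces $y=U$, which is not in $Y$. □

**EXAMPLE 3.** Let again $\Omega=B_{\sqrt2}$, $\kappa=0$ and $N>0$, but take $K=\{0\}$. Put

$$Z(x)=\omega^{-1}\big(|x|/\sqrt2\big)^{-1/2}\sin\big(\omega\log(|x|/\sqrt2)\big).$$

Choose $x_1\in\Omega\setminus\{0\}$ with $Z(x_1)<0$, and impose $0\le y(x_1)\le U(x_1)$.

**Theorem 7:** *This problem satisfies (2.2), and it has no solution for a nonempty open set of targets.*

**Proof:** The states in $Y$ of the control $0$ are positive, hence radial [10]. They are therefore the functions

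$$y_k=U+\Theta\big(t_k+\log(|x|/\sqrt2)\big),$$

where $t_1<t_2<\cdots$ are the zeros of $\Theta$. The numbers $s_k=\Theta'(t_k)$ alternate in sign, and $|s_k|$ is comparable to $e^{-t_k/2}$. By (3.2) and (4.5),

$$y_k=U+s_kZ+O(s_k^2/|x|).$$

So for large $k$, $y_k$ is feasible exactly when $s_k>0$. In particular (P) is feasible. Since $J(y_k)\to J(U)$, we have $\inf{\rm(P)}\le J(U)$.

Let $y_d=U-tZ+\xi$, with $t>0$ and $\|\xi\|<t\|Z\|/2$. Then

$$J(y_k)-J(U)=\tfrac12\|y_k-U\|^2+(tZ-\xi,\,y_k-U).$$

There is $k_0$, independent of $t$ and $\xi$, such that for feasible $y_k$ with $k\ge k_0$ the last term is at least $t\big(\frac12s_k\|Z\|^2-Cs_k^2\big)>0$. For the finitely many $k<k_0$, the first term dominates when $t$ is small.

Thus every feasible state has cost strictly greater than $J(U)$, and the infimum is not attained. □

**Remark 3:** We have not decided whether Theorem 1 holds for controls that are free only on an open subset of $\Omega$, the case in which [2, Theorem 5] gives a normal optimality system. When $\kappa=0$, star-shapedness was used only to bound $\|\nabla y\|$ in terms of $\|u_y\|$. Theorems 1 and 2 hold in any $C^2$ domain where such a bound is available. For background on the multiplicity of states, see [12], [14]. □
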